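# Exact Finite Decompositions of the Decision Space in Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Soriano, Mitkovski and Wiecek recover the efficient set of a multiobjective optimization problem from subproblems on lines, by intersecting over infinitely many partitions of the decision space. We study when finitely many partitions, fixed before the objectives are known, recover it exactly. On an $n$-dimensional polytope, a finite family of subspaces is exact for all problems with $p\le n$ differentiable strictly convex objectives if and only if every $p$-dimensional face is parallel to one of the subspaces. For $p<n$, polytopes are the only convex bodies on which subspaces of dimension $p$ suffice. For strongly convex objectives with Lipschitz gradients, the face condition yields an error bound and a linearly convergent greedy block descent. Without differentiability, no finite family of lower-dimensional flat partitions, or of their bi-Lipschitz images, is exact for all strictly convex problems. Yet two partitions into almost Lipschitz curves are exact for all of them, on every convex body. Finally, for exchange economies with differentiable concave utilities and positive marginal utilities, we answer a question of Goldman and Starr by characterizing the allocations at which $t$-wise optimality implies Pareto optimality.

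**Keywords** vector optimization · efficient set · block coordinate descent · faces of polytopes · error bound · $t$-wise optimality

## 1 Introduction

Large decision problems are commonly solved by changing a few variables at a time. For one smooth convex objective on a box, this rests on a simple fact: a point that is optimal along every coordinate is optimal. The fact fails for a multiobjective optimization problem (MOP). Different subproblems may be satisfied with different tradeoffs, so a point can be efficient in all of them and still be dominated. A theory of decision-space decomposition must therefore say which collections of subproblems detect every dominated point.

Following a preliminary study of biobjective block descent [11], Soriano, Mitkovski and Wiecek [15] considered partitions $\{X^\beta_\alpha\}_\alpha$ of the feasible set $X$ and the formula

$$\mathcal E(X)=\bigcap_\beta\bigcup_\alpha \mathcal E(X_\alpha^\beta), \tag{1}$$

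where $\mathcal E$ denotes the efficient set. Their main hypothesis is that any two feasible points share a cell. It holds for the partitions into parallel lines in all directions. For strictly convex problems on polytopes, they prove set convergence as the directions become dense. They obtain (1) with finitely many directions for two quadratics with a common Hessian and feasible minimizers, the directions being computed from those minimizers.

Recent algorithms meet the same obstacle. Santa Cruz Calderón et al. [14] show that a method using disjoint coordinate blocks and never increasing an objective can stall at a noncritical point. Their algorithm and its composite counterpart [1] therefore include steps in all the variables. The stochastic method of [18] uses only block steps, but these need not decrease all the objectives.

Some positive results are classical. For one objective on a polytope, the edge directions certify optimality (see, e.g., [9]). Rates for linearly constrained block descent [19] use the generally larger set of elementary vectors [12]. In exchange economies, optimality within small groups of traders implies Pareto optimality under various sufficient conditions [3, 8, 10]. Goldman and Starr [5] gave necessary conditions and sufficient conditions on the allocation, and left a characterization open.

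The goal of this paper is to determine when (1) holds with finitely many partitions chosen independently of the objectives. The main result is a complete answer for families of subspaces, polytopes, and $p$ differentiable strictly convex objectives: every $p$-dimensional face must be parallel to one of the subspaces. Thus subproblems in $p$ variables suffice, however large the dimension of $X$, and subproblems in fewer variables do not. The proof rests on a lifting theorem for polytopes whose constant depends neither on the point nor on the objectives. This uniformity gives linear convergence for smooth strongly convex problems, with no step in all the variables.

For the nondifferentiable objectives admitted in [15], the answer depends on the regularity of the partitions. Bi-Lipschitz partitions permit no reduction of dimension. With any weaker modulus of continuity, two families of curves suffice. This is reminiscent of Kolmogorov's superposition theorem [7], although that theorem is not used.

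The paper is organized as follows. Section 2 collects notation and three lemmas. The lifting theorem is proven in Section 3, and exact families are characterized in Section 4. Section 5 treats convergence, and Section 6 treats nondifferentiable objectives. Section 7 addresses the question of Goldman and Starr, and Section 8 concludes.

## 2 Notation and Preliminaries

We first define exactness and then prepare the geometric tools. Throughout, $[n]=\{1,\dots,n\}$, $|\cdot|$ is the Euclidean norm, and $d_H$ is the Hausdorff distance. For vectors, $u<v$ and $u\leqq v$ are meant componentwise.

### 2.1 Multiobjective Optimization

Let $X\subseteq\mathbb R^n$ be a *convex body*, that is, a compact convex set with nonempty interior. Consider

$$\min\ f(x)=[f_1(x),\dots,f_p(x)]\quad\text{s.t. } x\in X,$$

where $f$ is continuous and $p\ge1$. Convexity properties of $f$ refer to each component. We call $f$ differentiable if it extends to a differentiable map on a neighborhood of $X$.

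For $Y\subseteq X$, the *efficient set* $\mathcal E(Y)$ consists of the $x\in Y$ for which no $y\in Y$ has $f(y)\leqq f(x)$ and $f(y)\ne f(x)$.

**Definition 2.1** A family of partitions of $X$ is *exact* for $f$ if (1) holds. A linear subspace $V$ defines the partition into the sets $X(V,x):=X\cap(x+V)$. A family $\mathcal V$ of subspaces is exact for $f$ if these partitions are, that is, if

$$\mathcal E(X)=\bigcap_{V\in\mathcal V}\bigcup_{x\in X}\mathcal E(X(V,x)).$$

The inclusion $\subseteq$ always holds. Exactness means that every dominated point is dominated within one of its cells. We use the standard first-order test (cf. [4]).

**Lemma 2.1** *Let $f$ be differentiable and strictly convex, let $Y\subseteq X$ be convex, and let $x\in Y$. Then $x\notin\mathcal E(Y)$ if and only if $Df(x)(y-x)<0$ for some $y\in Y$.*

*Proof* If $y$ dominates $x$, strict convexity gives $Df(x)(y-x)<f(y)-f(x)\leqq0$. Conversely, if $Df(x)(y-x)<0$, a short step toward $y$ decreases every objective. □

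A *distance problem* has objectives $f_i(y)=|y-c^i|^2$ with $c^i\in\mathbb R^n$. For a given $x$, every $p\times n$ matrix is the Jacobian $Df(x)$ of a distance problem. Our counterexamples come from this observation and the next lemma.

**Lemma 2.2** *Let $W$ be a finite-dimensional real vector space, let $1\le r\le\dim W$, and let $V_1,\dots,V_N\subseteq W$ be subspaces of dimension less than $r$. There is a linear surjection $J:W\to\mathbb R^r$ such that $e\in V_1\cup\dots\cup V_N$ and $Je\leqq0$ imply $e=0$.*

*Proof* A generic linear map $A:W\to\mathbb R^r$ is surjective and is injective on each $V_\beta$. The subspaces $AV_\beta$ are proper, so some open ball misses all of them. Choose a basis of $\mathbb R^r$ in this ball. The cone generated by the basis meets each $AV_\beta$ only at $0$. Let $B$ map the basis to the negatives of the unit vectors, and put $J=BA$. □

### 2.2 Polytopes

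Polytopes are assumed to have nonempty interior; see [20] for their basic properties. We write

$$X=\{x: a_i^Tx\le b_i,\ i\in[m]\},\qquad s_i(x):=b_i-a_i^Tx,$$

where each inequality defines a facet. A *$p$-face* is a face of dimension $p$. The direction space of a face $H$ is $\operatorname{lin}H:=\operatorname{span}(H-H)$, and $H$ is *parallel* to $V$ if $\operatorname{lin}H\subseteq V$. A *flag* is a chain of faces $F_0\subset\dots\subset F_n=X$ with $\dim F_j=j$.

**Lemma 2.3** *For every flag and every $S\subseteq[n]$, there is a face $H_S$ such that $\operatorname{lin}H_S$ has a basis $(h_j^S)_{j\in S}$ with $h_j^S\in\operatorname{lin}F_j\setminus\operatorname{lin}F_{j-1}$.*

*Proof* We construct faces $G_j\subseteq F_j$, starting with $G_0=F_0$. If $j\notin S$, let $G_j=G_{j-1}$.

Let $j\in S$. The tangent cone of $F_j$ along $G_{j-1}$, taken modulo $\operatorname{lin}G_{j-1}$, is pointed. Its extreme rays correspond to the faces of $F_j$ that contain $G_{j-1}$ and have dimension one larger. These rays span $\operatorname{lin}F_j/\operatorname{lin}G_{j-1}$. Hence one such face $G_j$ satisfies $\operatorname{lin}G_j\not\subseteq\operatorname{lin}F_{j-1}$. Any $h_j^S\in\operatorname{lin}G_j\setminus\operatorname{lin}F_{j-1}$ extends the basis of $\operatorname{lin}G_{j-1}$ to a basis of $\operatorname{lin}G_j$. Take $H_S=G_n$. □

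## 3 Lifting Along the Faces of a Polytope

In this section we show that a fixed fraction of any feasible change in $p$ linear functions can be achieved by one feasible move parallel to a $p$-face.

**Theorem 3.1** *For every polytope $X\subseteq\mathbb R^n$ there is $\theta=\theta(X)\in(0,1]$ with the following property. For all $p\in[n]$, $J\in\mathbb R^{p\times n}$ and $x,y\in X$, there are a $p$-face $H$ and a point $z\in X(\operatorname{lin}H,x)$ such that*

$$J(z-x)=\theta J(y-x),\qquad |z-x|\le|y-x|.$$

The face $H$ need not contain $x$. The difficulty is uniformity: $x$ may approach several faces at unrelated rates, while $J$ becomes singular on some of them.

We first solve a symmetric version of the problem. For $w\in\operatorname{int}X$ and $\rho>0$, define the norm

$$\|e\|_{w,\rho}:=\max\left\{\frac{|e|}{\rho},\ \max_{i\in[m]}\frac{|a_i^Te|}{s_i(w)}\right\}.$$

Norms weighted by slacks are familiar from interior-point methods and from the Hilbert geometry of polytopes (see, e.g., [2]), where flags are also a standard tool.

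**Lemma 3.1** *There is $C=C(X)\ge1$ such that, for all $w\in\operatorname{int}X$, $\rho>0$, $d\in\mathbb R^n$ and $J\in\mathbb R^{p\times n}$ of rank $p$, there are a $p$-face $H$ and $g\in\operatorname{lin}H$ with*

$$Jg=Jd,\qquad \|g\|_{w,\rho}\le C\|d\|_{w,\rho}.$$

*Proof* Fix a relative interior point of every face. For every flag and every $S$, fix the vectors given by Lemma 2.3. These are finitely many choices. We write $\lesssim$ and $\asymp$ for estimates whose constants depend only on $X$ and these choices.

*Step 1: the slacks.* By barycentric subdivision, there is a flag whose chosen points $c_j\in F_j$ give a convex combination $w=\sum_{j=0}^n\lambda_jc_j$. Since $w$ is interior, $\lambda_n>0$. Put $t_j=\lambda_j+\dots+\lambda_n$, so that

$$1=t_0\ge t_1\ge\dots\ge t_n>0.$$

Put $v_j=c_j-c_{j-1}$. Then $v_1,\dots,v_j$ is a basis of $\operatorname{lin}F_j$.

For $i\in[m]$, let $j(i)$ be the least $j$ for which $F_j$ is not contained in the $i$th facet. Then $s_i(c_j)>0$ exactly when $j\ge j(i)$, and therefore

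$$s_i(w)\asymp t_{j(i)}. \tag{2}$$

Moreover, $a_i^Tv_j=s_i(c_{j-1})-s_i(c_j)$ vanishes for $j<j(i)$ and is nonzero for $j=j(i)\ge1$. Every $j\in[n]$ equals some $j(i)$, because $F_{j-1}$ is the intersection of the facets containing it.

*Step 2: the norm.* Let $\tau_j=\min\{t_j,\rho\}$. For $e=\sum_j\xi_jv_j$, put $N(e)=\max_j|\xi_j|/\tau_j$. We claim that

$$N(e)\asymp\|e\|_{w,\rho}. \tag{3}$$

We have $|e|\lesssim\rho N(e)$ and

$$|a_i^Te|\lesssim\sum_{j\ge j(i)}|\xi_j|\lesssim t_{j(i)}N(e).$$

With (2), this gives $\|e\|_{w,\rho}\lesssim N(e)$.

Conversely, $|\xi_j|\lesssim|e|\le\rho\|e\|_{w,\rho}$. Choosing $i$ with $j(i)=j$ also gives

$$|\xi_j|\lesssim|a_i^Te|+\sum_{l>j}|\xi_l|.$$

By (2) and downward induction on $j$, we obtain $|\xi_j|\lesssim t_j\|e\|_{w,\rho}$. This proves (3).

*Step 3: the face.* Put $\hat v_j=\tau_jv_j$. For $S\subseteq[n]$ of size $p$, the vectors $h_j^S$ can be rescaled to

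$$\hat h_j^S=\hat v_j+\sum_{l<j}\alpha^S_{jl}\frac{\tau_j}{\tau_l}\hat v_l,\qquad j\in S,$$

with $|\alpha^S_{jl}|\lesssim1$. Since $\tau_j\le\tau_l$ for $l<j$, we have $N(\hat h_j^S)\lesssim1$. Define

$$D_S=\det(J\hat v_j)_{j\in S},\qquad D'_S=\det(J\hat h^S_j)_{j\in S}.$$

By multilinearity,

$$D'_S=D_S+\sum_{S'}\beta_{SS'}D_{S'},\qquad|\beta_{SS'}|\lesssim1,$$

where $S'$ ranges over the $p$-sets whose elements have a smaller sum than those of $S$. Induction on this sum gives $\max_S|D_S|\lesssim\max_S|D'_S|$.

Choose $S$ maximizing $|D'_S|$. The maximum is positive because $J$ has rank $p$. Hence there is a unique $g=\sum_{j\in S}\gamma_j\hat h_j^S\in\operatorname{lin}H_S$ with $Jg=Jd$.

By Cramer's rule, $\gamma_jD'_S$ is the determinant obtained from $D'_S$ by replacing the column $J\hat h_j^S$ with $Jd$. Expanding in the basis $(\hat v_l)$ gives

$$|\gamma_jD'_S|\lesssim N(d)\max_{S'}|D_{S'}|\lesssim N(d)|D'_S|.$$

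Thus $N(g)\lesssim N(d)$, and (3) completes the proof. □

The symmetric norm at $x$ penalizes moves away from a nearby facet, although such moves are harmless. We therefore apply Lemma 3.1 at a sequence of auxiliary points.

*Proof of Theorem 3.1* Let $\Lambda_k=(3C)^k$ and $\theta=1/\Lambda_{m+1}$. We may assume that $J$ has rank $p$, by enlarging its row space. We may also assume $x\ne y$ and $x\in\operatorname{int}X$. Boundary points then follow by taking limits, since $X$ is compact and has finitely many faces.

Put $d=y-x$, $\rho=|d|$ and $s_i=s_i(x)$. Call a vector $g$ *$k$-admissible* if

$$Jg=Jd,\qquad |g|\le\Lambda_k\rho,\qquad a_i^Tg\le\Lambda_ks_i\quad\text{for all }i.$$

It suffices to find an $(m+1)$-admissible $g$ in the direction space of a $p$-face, since $z=x+\theta g$ then has the required properties.

Suppose that $d_k$ is $k$-admissible and that

$$I_k:=\{i:|a_i^Td_k|\le\Lambda_ks_i\}$$

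has at least $k$ elements. This holds for $k=0$ with $d_0=d$. Note that $a_i^Td_k<0$ for $i\notin I_k$.

Let $w=x+d_k/(2\Lambda_k)$. Its slacks satisfy

$$\tfrac12s_i\le s_i(w)\le\tfrac32s_i\quad(i\in I_k),\qquad s_i(w)=s_i+\frac{|a_i^Td_k|}{2\Lambda_k}\quad(i\notin I_k).$$

Thus $w\in\operatorname{int}X$ and $\|d_k\|_{w,\rho}\le2\Lambda_k$. Lemma 3.1 gives a $p$-face $H$ and $g\in\operatorname{lin}H$ such that

$$Jg=Jd,\qquad|g|\le\Lambda_{k+1}\rho,\qquad|a_i^Tg|\le\Lambda_{k+1}s_i\quad(i\in I_k). \tag{4}$$

If $a_i^Tg\le0$ for all $i\notin I_k$, then $g$ is $(k+1)$-admissible and we stop.

Otherwise, move along the segment from $d_k$ to $g$. Let $d_{k+1}$ be the first point at which $a_i^Td_{k+1}=0$ for some $i\notin I_k$. Both endpoints satisfy the conditions in (4), so $d_{k+1}$ does too. Also, $a_i^Td_{k+1}\le0$ for all $i\notin I_k$. Hence $d_{k+1}$ is $(k+1)$-admissible, and $I_{k+1}$ strictly contains $I_k$.

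There are $m$ indices, so the process stops at some $k\le m$. The final $g$ is $(m+1)$-admissible. □

## 4 Face Decomposition for Multiobjective Optimization

We can now characterize the exact families.

**Theorem 4.1** *Let $X\subseteq\mathbb R^n$ be a polytope, let $p\in[n]$, and let $\mathcal V$ be a finite family of subspaces. The following are equivalent.*

1. *$\mathcal V$ is exact for every differentiable strictly convex $f:X\to\mathbb R^p$.*
2. *$\mathcal V$ is exact for every distance problem with $p$ objectives.*
3. *Every $p$-face of $X$ is parallel to a member of $\mathcal V$.*

*Proof* $(3\Rightarrow1)$ Let $x\in X\setminus\mathcal E(X)$ and $J=Df(x)$. By Lemma 2.1, $J(y-x)<0$ for some $y\in X$. Theorem 3.1 gives $V\in\mathcal V$ and $z\in X(V,x)$ with $J(z-x)<0$. Hence $x\notin\mathcal E(X(V,x))$.

$(1\Rightarrow2)$ This is immediate.

$(2\Rightarrow3)$ Suppose that a $p$-face $H$ is parallel to no member of $\mathcal V$. Fix $x$ in its relative interior, and let $T$ be the closed polyhedral cone generated by $X-x$. The functional

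$$\ell(e)=-\sum_{i:\,s_i(x)=0}a_i^Te$$

is nonnegative on $T$ and vanishes there exactly on $\operatorname{lin}H$.

Apply Lemma 2.2 with $W=\operatorname{lin}H$, $r=p$ and the subspaces $V\cap\operatorname{lin}H$. Extend the resulting map linearly to $A:\mathbb R^n\to\mathbb R^p$, and put

$$J_ke=Ae+k\,\ell(e)(1,\dots,1)^T.$$

For large $k$, no unit vector $e\in T\cap V$ with $V\in\mathcal V$ satisfies $J_ke\leqq0$. Otherwise, along a subsequence, such vectors $e_k$ lie in one $V$ and converge to a unit vector $e$. We have $Ae_k\leqq0$ and $\ell(e_k)\to0$. Thus $e\in V\cap\operatorname{lin}H$ and $Ae\leqq0$, contrary to the choice of $A$.

For such a $k$, take the distance problem with $Df(x)=J_k$. By Lemma 2.1, $x$ is efficient in every $X(V,x)$. However, $J_k$ maps $\operatorname{lin}H\subseteq T$ onto $\mathbb R^p$, so $x\notin\mathcal E(X)$. □

In particular, some subspace must have dimension at least $p$. Among families of $p$-dimensional subspaces there is a unique smallest exact one, consisting of the direction spaces of the $p$-faces. It has at least $\binom np$ members, because the faces $H_S$ in Lemma 2.3 have distinct direction spaces. For $p\ge n$, repeating objectives shows that the family must contain $\mathbb R^n$.

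**Example 4.1** Let $X$ be a box. A family of coordinate blocks is exact for all differentiable strictly convex problems if and only if every set of $p$ coordinates lies in a block. For two objectives, the $\binom n2$ coordinate planes recover the whole efficient set, and none can be omitted.

Here one can take $\theta=1/n$. Let $d=y-x$, and let $J^j$ be the $j$th column of $J$. Minimize $\sum_j\alpha_j$ subject to $\alpha\geqq0$ and $\sum_j\alpha_jd_jJ^j=Jd/n$. The optimal value is at most one, and a basic optimal solution has at most $p$ nonzero entries. Then $z_j=x_j+\alpha_jd_j$ satisfies Theorem 3.1. This case is the usual Carathéodory argument.

*Remark 4.1* Suppose that $X$ is a finite union of polytopes on each of which the strictly convex map $f$ is differentiable. Then the $p$-faces of the pieces give an exact family. Indeed, if $y$ dominates $x$, some piece contains $x$ and an interior point of the segment $[x,y]$. That point dominates $x$, and Theorem 4.1 applies to the piece. For instance, adding $\ell_1$ terms to the objectives in Example 4.1 requires no further blocks.

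*Remark 4.2* The large number of subspaces is caused by the boundary. At interior points, it suffices that every $p\times n$ matrix of rank $p$ maps some member onto $\mathbb R^p$. Families of $p(n-p)+1$ subspaces of dimension $p$ with this property are known as lossless rank condensers (see [6]).

The restriction to polytopes in Theorem 4.1 cannot be relaxed if the subproblems are to have dimension $p$.

**Theorem 4.2** *Let $X\subseteq\mathbb R^n$ be a convex body and let $1\le p<n$. There is a finite family of subspaces of dimension at most $p$ that is exact for all differentiable strictly convex $f:X\to\mathbb R^p$ if and only if $X$ is a polytope.*

*Proof* One direction is Theorem 4.1. Conversely, let $\mathcal V$ be such a family. Let $x$ be a boundary point with a unique outer unit normal $\nu$, and put $\mathcal V_0=\{V\in\mathcal V:V\subseteq\nu^\perp\}$.

We claim that the members of $\mathcal V_0$ span $\nu^\perp$. This leaves finitely many possibilities for $\nu$. Since $X$ is the intersection of its supporting half-spaces at such points [13, Theorem 18.8], it is then a polytope.

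Suppose the claim fails. Take a unit vector $a\in\nu^\perp$ orthogonal to every member of $\mathcal V_0$. For $V\in\mathcal V\setminus\mathcal V_0$, the subspace $V\cap\nu^\perp$ has dimension at most $p-1<n-1$. Choose $d\in\nu^\perp$ outside all these subspaces, with $a^Td>0$.

Choose $q_1,\dots,q_{p-1}\in d^\perp$ generically, so that $e\mapsto(q_i^Te)_{i<p}$ is injective on each of these subspaces. Put $q_p=-\sum_{i<p}q_i$. There is a constant $K$ such that

$$|e|\le K\big(|\nu^Te|+\max_i|q_i^Te|\big)\qquad\text{for } e\in V,\ V\in\mathcal V\setminus\mathcal V_0. \tag{5}$$

Let $J$ have rows $(q_i-\nu-\varepsilon a)^T$, where $\varepsilon>0$ and $K(p+1)\varepsilon<1$. Then $Jd<0$, so $J(d-\eta\nu)<0$ for small $\eta>0$. The direction $d-\eta\nu$ is feasible at $x$, because the normal is unique. Thus $x$ is dominated in the distance problem with $Df(x)=J$.

By exactness, some $V\in\mathcal V$ contains a vector $e$ with $\nu^Te\le0$ and $Je<0$. Put $\kappa=(\nu+\varepsilon a)^Te$. Summing the inequalities $q_i^Te<\kappa$ gives $\kappa>0$, so $V\notin\mathcal V_0$. It also follows that

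$$\kappa\le\varepsilon|e|,\qquad|\nu^Te|\le\varepsilon|e|,\qquad|q_i^Te|\le p\kappa.$$

Now (5) gives $|e|\le K(p+1)\varepsilon|e|$, which is impossible since $e\neq0$. □

## 5 Convergence of Face Decomposition

Subproblems are solved only approximately in practice, so a quantitative form of Theorem 4.1 is needed. In this section we assume that:

- $X$ is a polytope, $p\le n$, and $\theta$ is the constant of Theorem 3.1;
- $\mathcal V$ is finite, and every $p$-face is parallel to one of its members;
- each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient on $X$, with $0<\mu\le L$.

We use the merit function studied in [17] and its restrictions,

$$u(x)=\max_{y\in X}\min_i\,(f_i(x)-f_i(y)),\qquad u_V(x)=\max_{y\in X(V,x)}\min_i\,(f_i(x)-f_i(y)).$$

The function $y\mapsto\max_i(f_i(y)-f_i(x))$ is $\mu$-strongly convex and vanishes at $x$. Hence the maximizers $y(x)$ and $y_V(x)$ are unique and satisfy

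$$\tfrac\mu2|y(x)-x|^2\le u(x),\qquad\tfrac\mu2|y_V(x)-x|^2\le u_V(x)\le u(x). \tag{6}$$

By uniqueness, they are efficient in $X$ and in $X(V,x)$, respectively. The function $u$ is continuous and vanishes exactly on $\mathcal E(X)$.

**Theorem 5.1** *Under the assumptions of this section, every $x\in X$ satisfies*

$$\frac\mu2\operatorname{dist}(x,\mathcal E(X))^2\le u(x)\le\frac{L}{\theta^2\mu}\max_{V\in\mathcal V}u_V(x).$$

*Proof* The first inequality follows from (6). For the second, let $d=y(x)-x$. Strong convexity gives

$$\nabla f_i(x)^Td\le-u(x)-\tfrac\mu2|d|^2\quad\text{for all }i.$$

Theorem 3.1 gives $V\in\mathcal V$ and $z\in X(V,x)$ with $Df(x)(z-x)=\theta Df(x)d$ and $|z-x|\le|d|$. For $s=\theta\mu/L\le1$, we obtain

$$f_i(x+s(z-x))-f_i(x)\le s\theta\nabla f_i(x)^Td+\tfrac L2s^2|d|^2\le-s\theta u(x).$$

Hence $u_V(x)\ge s\theta u(x)$. □

Define the *greedy block step* by $\Phi(x)=y_V(x)$, where $V\in\mathcal V$ maximizes $u_V(x)$ and ties are broken by a fixed rule. Put

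$$q=1-\theta^2\mu/L,\qquad M=\max_{i,\ x\in X}|\nabla f_i(x)|.$$

**Theorem 5.2** *Under the assumptions of this section, the following hold.*

1. *For every $x\in X$, no objective increases along the sequence $\Phi^k(x)$, and $u(\Phi^k(x))\le q^ku(x)$. The sequence converges to an efficient point with error $O(q^{k/2})$.*
2. *If $P\subseteq X$ and $d_H(P,X)\le h$, then*

$$d_H(\Phi^k(P),\mathcal E(X))\le\sqrt{\frac{2M}{\mu}\max\{h,\ q^k\operatorname{diam}X\}}.$$

*Proof* The step decreases every objective by at least $\max_Vu_V(x)$. By Theorem 5.1,

$$u(\Phi(x))\le u(x)-\max_Vu_V(x)\le q\,u(x).$$

By (6), the step lengths are $O(q^{k/2})$. The sequence therefore converges at this rate, and $u$ vanishes at its limit.

For the second statement, note that $u\le M\operatorname{diam}X$. Theorem 5.1 then bounds the distance from each point of $\Phi^k(P)$ to $\mathcal E(X)$ as claimed.

Conversely, let $x^*\in\mathcal E(X)$ and $x\in P$. The strongly convex function $\max_i(f_i-f_i(x^*))$ attains its minimum over $X$ at $x^*$. Hence

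$$\tfrac\mu2|\Phi^k(x)-x^*|^2\le\max_i\,(f_i(\Phi^k(x))-f_i(x^*))\le\max_i\,(f_i(x)-f_i(x^*))\le M|x-x^*|.$$

Taking the infimum over $x\in P$ completes the proof. □

The limits $h\to0$ and $k\to\infty$ can be taken in either order or together, whereas the two limits in [15, Proposition 5.5] have a prescribed order. The face condition is necessary here as well. If it fails, Theorem 4.1 gives a distance problem with a dominated fixed point of $\Phi$.

*Remark 5.1* Keep the Lipschitz gradients and drop convexity. The function

$$v(x)=\max_{y\in X}\min_i\big\{-\nabla f_i(x)^T(y-x)-\tfrac L2|y-x|^2\big\}$$

vanishes exactly at the Pareto critical points. Apply Theorem 3.1 to its maximizer. At $x+\theta(z-x)$, the inner minimum is at least $\theta^2v(x)$. Maximizing this model over the best $X(V,x)$ thus decreases every objective by at least $\theta^2v(x)$. A point with $v\le\varepsilon$ is reached in $O(1/\varepsilon)$ block steps. In this setting the full-dimensional steps of [1, 14] are unnecessary.

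## 6 Curve Decomposition for Nondifferentiable Objectives

We now allow all continuous strictly convex objectives, and also curved cells. Call a partition of $X$ *Lipschitz of dimension $k$* if some bi-Lipschitz homeomorphism of $\mathbb R^n$ maps each cell into a translate of $\mathbb R^k\times\{0\}$. The partition defined by a subspace of dimension at most $k$ is an example.

**Theorem 6.1** *Let $X\subseteq\mathbb R^n$ be a convex body, let $k<n$, and let $p\ge1$. Every finite family of Lipschitz partitions of dimension $k$ fails to be exact for some continuous strictly convex $f:X\to\mathbb R^p$. If $k<p$, it fails for a distance problem.*

*Proof* Let $\Psi_\beta$ be the homeomorphisms. By Rademacher's theorem, they are all differentiable at some $x\in\operatorname{int}X$. Their derivatives are invertible because the maps are bi-Lipschitz. Put $V_\beta=D\Psi_\beta(x)^{-1}(\mathbb R^k\times\{0\})$. If $y\to x$ within the $\beta$th cell through $x$, every limit of $(y-x)/|y-x|$ lies in $V_\beta$.

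Apply Lemma 2.2 with $r=k+1$, and let $J_1,\dots,J_{k+1}$ be the rows of the resulting matrix $J$. By compactness of the unit sphere, there is $\delta>0$ such that no cell through $x$ contains a point $y$ with

$$J(y-x)\leqq0,\qquad0<|y-x|\le\delta. \tag{7}$$

Let $g_i(y)=\varepsilon J_i(y-x)+|y-x|^2$, where $0<\varepsilon|J_1|\le\delta$. Every $y\ne x$ at which all $g_i$ are nonpositive satisfies (7). On the other hand, $J$ is surjective, so all $g_i$ are negative at some feasible point.

Take every objective equal to $\max_ig_i$. Then $x$ is dominated, but is efficient in each of its cells. If $k<p$, take instead the $g_i$ themselves, with repetitions. Up to additive constants, they form a distance problem. □

Thus Lipschitz deformations do not lower the dimension $p$ in Theorem 4.1. The next theorem shows that an arbitrarily slow divergence of the Lipschitz constant removes both obstructions.

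**Theorem 6.2** *Let $n\ge2$. Let $\omega:(0,1]\to(0,\infty)$ be nonincreasing, with $\omega(h)\to\infty$ as $h\to0$. There are continuous $w_1,w_2:\mathbb R\to\mathbb R^{n-1}$ satisfying*

$$|w_\beta(t+h)-w_\beta(t)|\le h\,\omega(h)\qquad(t\in\mathbb R,\ 0<h\le1)$$

*such that the curves $\Gamma_\beta(y)=\{(t,y+w_\beta(t)):t\in\mathbb R\}$ give*

$$\mathcal E(X)=\bigcap_{\beta=1}^2\ \bigcup_{y\in\mathbb R^{n-1}}\mathcal E(X\cap\Gamma_\beta(y))$$

*for every convex body $X\subseteq\mathbb R^n$, every $p$, and every continuous strictly convex $f:X\to\mathbb R^p$.*

*Proof* *Step 1: construction.* We use a lacunary series, as in the classical examples of nowhere differentiable functions:

$$w_\beta=\sum_{k\ge1}w_{\beta,k},\qquad w_{\beta,k}(t)=r_k\,\varphi_k\Big(\frac t{r_k}+\frac{\beta-1}2\Big).$$

Here each $\varphi_k:\mathbb R\to\mathbb R^{n-1}$ is smooth and has period one. Put $r_0=1$. Given the earlier terms, define

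$$W_{\beta,k}=\sum_{l<k}w_{\beta,l},\qquad R_k=k+\max_\beta\sup|W'_{\beta,k}|,\qquad\eta_k=\frac1{8kR_k}.$$

Choose $\varphi_k$ so that it vanishes on $[0,\frac12]$ and its values on $[\frac34-\eta_k,\frac34+\eta_k]$ come within $1/k$ of every vector of norm at most $R_k$. Then choose $0<r_k\le r_{k-1}/2$ so small that, for both $\beta$,

$$r_k\sup|W''_{\beta,k}|\le1/k,\qquad r_k\sup|\varphi_k|\le2^{-k}r_{k-1}, \tag{8}$$

$$|w_{\beta,k}(t+h)-w_{\beta,k}(t)|\le2^{-k}h\,\omega(h)\qquad(t\in\mathbb R,\ 0<h\le1). \tag{9}$$

To see that (9) can be arranged, note that its left side is at most $h\sup|\varphi_k'|$. This suffices for $h$ below some $h_k>0$ independent of $r_k$. For $h\ge h_k$, the left side is at most $2r_k\sup|\varphi_k|$, while the right side is at least $2^{-k}h_k\omega(1)$.

The series converge uniformly, and (9) gives the stated modulus. By (8),

$$\sum_{l>k}\sup|w_{\beta,l}|\le2^{-k}r_k. \tag{10}$$

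*Step 2: difference quotients.* Fix $t$. For each $k$, one of the two numbers $t/r_k+(\beta-1)/2$ has fractional part in $[0,\frac12]$. Fix a $\beta$ for which this happens infinitely often, and restrict to those $k$. Denote the fractional part by $\tau$, so that $\varphi_k(\tau)=0$.

We claim that, for every $\xi\in\mathbb R^{n-1}$ and either sign, there is a sequence $h\to0$ of that sign with

$$\frac{w_\beta(t+h)-w_\beta(t)}h\to\xi. \tag{11}$$

Take $s=\frac34-\tau$ for the positive sign and $s=-\frac14-\tau$ for the negative sign. Let $v=W'_{\beta,k}(t)$. For $k\ge|\xi|$, we have $|\xi-v|\le R_k$. By the choice of $\varphi_k$, there is $s'$ with $|s'-s|\le\eta_k$ and $|\varphi_k(\tau+s')-s(\xi-v)|\le1/k$. Then $s'$ has the sign of $s$, and

$$\tfrac18\le|s'|\le1,\qquad|\varphi_k(\tau+s')-s'(\xi-v)|\le2/k.$$

Put $h=r_ks'$. Taylor's formula for $W_{\beta,k}$, together with (8) and (10), gives

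$$w_\beta(t+h)-w_\beta(t)=hv+r_k\varphi_k(\tau+s')+O(r_k/k)=h\xi+O(r_k/k).$$

Since $|h|\ge r_k/8$, this proves (11).

*Step 3: exactness.* Let $x\in X\setminus\mathcal E(X)$ have first coordinate $t$. By strict convexity, $f<f(x)$ at the midpoint of $x$ and a dominating point. By continuity, $f<f(x)$ on some open ball $U\subseteq X$. By convexity, the set

$$\{x+\lambda(z-x):z\in U,\ 0<\lambda\le1\}$$

lies in $\operatorname{int}X$, and $f<f(x)$ on it.

Choose $z\in U$ with $z-x=c(1,\xi)$ and $c\ne0$. Apply (11) with the sign of $c$. The points

$$x+\big(h,\ w_\beta(t+h)-w_\beta(t)\big)=x+\frac hc\,(z-x+o(1))$$

lie on the $\beta$th curve through $x$, and eventually belong to the displayed set. Thus $x$ is dominated in one of its two cells. □

*Remark 6.1* One partition into two or more compact cells never suffices. For $p=1$, every cell contributes a minimizer, whereas $\mathcal E(X)$ is a single point.

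*Remark 6.2* For $\omega(h)=1+\log(1/h)$, the curves have Hausdorff dimension one, unlike the space-filling curves used in global optimization [16]. The subproblems on them are nonconvex, however. Theorem 6.2 is a representation result, and we claim no complexity bound for it.

## 7 Special Case: Exchange Economies

When the objectives have structure, the relevant question is which subproblems are needed for that class. We answer it at each feasible point for the problem of distributing goods.

Let $I$ be a finite set of traders and $G$ a finite set of goods. An allocation is a nonnegative matrix $x=(x_{ig})$, and the total amount of each good is fixed. We assume that $x$ has no zero row or column. Trader $i$ maximizes a utility $U_i$ of the row $x_i$. Call the utilities *regular* if they are concave and differentiable, with positive partial derivatives.

The allocation is *$t$-wise optimal* if no group of at most $t$ traders can redistribute its holdings so that one member gains and none loses. This is efficiency in all the subproblems defined by such groups.

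The *holding graph* $\mathcal G$ is the bipartite graph on $I\cup G$ with an edge $ig$ whenever $x_{ig}>0$. For a connected component $K$, put

$$r(K)=\max_{i\in I\cap K,\ g\in G\cap K}\frac{\operatorname{dist}_{\mathcal G}(i,g)+1}{2}.$$

This is the largest number of traders on a shortest path from a trader to a good in $K$.

**Theorem 7.1** *Fix such an allocation $x$ and an integer $t\ge1$. Then $t$-wise optimality of $x$ implies Pareto optimality of $x$ for all regular utilities if and only if both of the following hold.*

1. *The real cycle space of $\mathcal G$ is spanned by cycles containing at most $t$ traders.*
2. *$\sum_Kr(K)\le t$, where $K$ ranges over the components of $\mathcal G$.*

*Proof* *Step 1: improving cycles.* We begin with the standard duality between cycles and prices. Put $\gamma_{ig}=\log\partial_gU_i(x_i)$. Form a digraph with an arc $g\to i$ of weight $\gamma_{ig}$ for every pair, and an arc $i\to g$ of weight $-\gamma_{ig}$ whenever $x_{ig}>0$. We claim that a group $S$ can improve if and only if a directed cycle on $S\cup G$ has positive weight.

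Suppose that $i_1\to g_1\to i_2\to\dots\to g_k\to i_1$ has weight $W>0$. With cyclic indices, there are amounts $\varepsilon_l>0$ satisfying

$$\varepsilon_l=\varepsilon_{l-1}\exp(\gamma_{i_lg_{l-1}}-\gamma_{i_lg_l}-W/k).$$

Let $i_l$ pass the amount $\delta\varepsilon_l$ of $g_l$ to $i_{l+1}$. Every trader on the cycle gains to first order, so this is a feasible improvement for small $\delta>0$.

If no cycle on $S\cup G$ has positive weight, longest path weights give numbers $\pi_i,\pi_g$ such that $\gamma_{ig}\le\pi_i-\pi_g$, with equality when $x_{ig}>0$. For every redistribution $x'$ within $S$, concavity gives

$$\sum_{i\in S}e^{-\pi_i}\big(U_i(x_i')-U_i(x_i)\big)\le\sum_ge^{-\pi_g}\sum_{i\in S}(x'_{ig}-x_{ig})=0.$$

Thus $S$ cannot improve.

*Step 2: a cone.* For a directed cycle $C$, define $\chi_C\in\mathbb R^{I\times G}$ by adding $1$ in position $(i,g)$ for an arc $g\to i$ and $-1$ for an arc $i\to g$. The weight of $C$ is $\langle\gamma,\chi_C\rangle$. Call $C$ *short* if it contains at most $t$ traders.

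Every real matrix $\gamma$ arises from regular linear utilities. By Step 1 and Farkas' lemma, the implication in the theorem holds if and only if the short cycles generate the cone $Z$ generated by all the $\chi_C$.

Every element of $Z$ has zero row and column sums. The matrices with these sums that are supported on $\mathcal G$ form its real cycle space $Z_0$. We have $Z_0\subseteq Z$, since cycles of $\mathcal G$ can be traversed in both directions.

Let $Q$ be the projection onto the positions with $x_{ig}=0$. Contract each component of $\mathcal G$ to a vertex, keeping the arcs $g\to i$ with $x_{ig}=0$, including loops and parallel arcs. Each $Q\chi_C$ is a nonnegative circulation in the contracted digraph. Each simple directed cycle of that digraph lifts to some $C$. Hence $Q(Z)$ is its cone of nonnegative circulations, whose extreme rays are given by the simple directed cycles.

The short cycles generate $Z$ if and only if

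- (a) the short cycles of $\mathcal G$ span $Z_0$, and
- (b) every simple directed cycle of the contracted digraph has a short lift.

Indeed, under (b), any element of $Z$ differs from a nonnegative combination of short cycles by an element of $Z_0$, which is covered by (a). Conversely, all $Q\chi_C$ are nonnegative, so a representation of an element of $Z_0$ can use only cycles of $\mathcal G$. This gives (a). Each extreme ray of $Q(Z)$ must contain the nonzero image of a short cycle. That image has entries $0$ and $1$, which gives (b).

*Step 3: counting traders.* Condition (a) is condition 1. A simple cycle of the contracted digraph visits distinct components. It enters each visited component $K$ at a trader $i_K$ and leaves at a good $g_K$. Its shortest lift has

$$\sum_{K\text{ visited}}\frac{\operatorname{dist}_{\mathcal G}(i_K,g_K)+1}2$$

traders. Thus condition 2 implies (b).

If there are at least two components, a cycle can visit all of them with arbitrary choices of $i_K$ and $g_K$. So (b) implies condition 2. If $\mathcal G$ is connected, the contracted cycles are the loops given by nonadjacent pairs $(i,g)$. Adjacent pairs contribute only $1\le t$ to the maximum defining $r(\mathcal G)$, so (b) again implies condition 2. □

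This gives the characterization sought in [5] for regular utilities. If one good is held by all traders, or one trader holds all goods, then $\mathcal G$ is connected, $r(\mathcal G)\le2$, and its four-cycles span the cycle space. The case $t=2$ therefore recovers, for regular utilities, the theorems of Feldman [3] and Rader [10].

## 8 Conclusions

For differentiable strictly convex problems on a polytope, the infinite intersection of line decomposition can be replaced by a finite intersection of subproblems in $p$ variables. The directions of the $p$-faces are exactly what is needed, and for $p<n$ no other convex body admits such a family of subspaces. Under strong convexity and Lipschitz gradients, the same condition gives an error bound and linear convergence of greedy block descent.

For nondifferentiable objectives, finitely many lower-dimensional Lipschitz partitions do not suffice, while two almost Lipschitz families of curves do. For exchange economies with regular utilities, the required group size is determined by the cycles and distances of the holding graph.

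Our lower bounds concern families fixed before the objectives are known. Families adapted to one problem can be smaller, as [15, Theorem 6.1] shows. A general polytope may also have exponentially many face directions, and our bound on $\theta$ is exponentially small in the number of facets. Finding classes beyond boxes for which both the number of directions and $1/\theta$ are polynomial for fixed $p$ is a natural next step.
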